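# Forward Detection of Minimal Forecast Horizons with a Single Indicator of the Future: Almost Linear Expected Time for Polynomial Difference Functions, and a Tight Quadratic Bound for Root-based Methods

Claude

*Autonomous unpublished manuscript*

A forward algorithm reads a dynamic program one stage at a time and must recognize a forecast horizon as soon as it is reached. Federgruen and Tzur (1995) do this in $O(n^2\log^* n)$ operations when the difference functions depend on a single indicator and have a bounded number $R$ of roots. We show that $n\,2^{O(\sqrt{\log n})}$ expected operations suffice if these functions are explicitly given and consist of a bounded number of polynomial pieces of bounded degree. The bound extends to any Tchebycheff system over which convex programs of constant size are solvable in constant time. When only roots and values of the difference functions are accessible, we give a deterministic $O(n^2)$ algorithm for every fixed $R$, and prove that every errorless forward algorithm needs $\Omega(n^2)$ operations if $R\ge2$. Throughout, operations on real numbers have unit cost, every zero counts as a root, optimal predecessors are unique, and the feasible future indicator values form an interval.

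(*Minimal Forecast Horizons; Forward Algorithms; Lower Envelopes; Lower Bounds; Lot-sizing*)

## 1. Introduction

A planner who receives data period by period needs to know when it is safe to act. A stage is a forecast horizon if the data up to that stage determine the optimal first decision, whatever the later data may be. A *forward* algorithm decides whether stage $j$ is a forecast horizon before it sees stage $j+1$. It therefore never asks for a forecast that is not needed.

Federgruen and Tzur (1995), henceforth FT, give such an algorithm for a broad class of shortest path problems. In this class, the cost difference between two predecessors of a future node is a function of one real indicator of that node. If these difference functions have at most $R$ roots, their algorithm uses $O(n^2)$ root computations and $O(n\lambda_R(n))$ other operations. Here $\lambda_R(n)=O(n\log^*n)$ is the maximum length of a Davenport–Schinzel sequence. It is superlinear for $R\ge3$; see Pettie (2015) for sharp estimates. For $R=1$, FT obtain $O(n\log n)$. For $R\ge2$ we know of no improvement on their bound for forward detection.

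In this paper we make two improvements, under the assumptions listed in the abstract and stated fully in §2. In §3 we reduce the expected complexity to $n\,2^{O(\sqrt{\log n})}=n^{1+o(1)}$ for explicitly given piecewise polynomial difference functions, with bounded degree and a bounded number of pieces. The algorithm is randomized, but its answers are always correct. It applies to other Tchebycheff systems if convex programs of constant size over the system can be solved exactly in constant time.

In §4 we settle the case in which, as in FT, the difference functions are known only through their roots and values. There $O(n^2)$ operations suffice for every fixed $R$, with no Davenport–Schinzel factor. For $R\ge2$ no errorless forward algorithm does better, even with randomization. Some additional access, such as that used in §3, is thus necessary for a subquadratic bound. Both of our algorithms report the largest planning horizon at every stage, but neither maintains FT's complete list of candidate predecessors. An application to lot-sizing is given in §5.

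The difficulty lies in detection. The recursion alone is solved in $O(n\log^2n)$ operations by keeping lower envelopes of $O(\log n)$ blocks of nodes (Bentley and Saxe 1980); see Löffler et al. (2023) for a recent use of this method with envelopes of curves. Detection, however, asks whether a node is still optimal for *some* indicator value, and this cannot be decided block by block. Nor can the whole envelope be kept up to date cheaply, since each new node may move a linear number of its breakpoints. Fully dynamic envelopes are available for curves that cross once (Agarwal et al. 2019). Matoušek (1992) and Sharir and Shaul (2011) use precomputed *test sets* to decide whether a query range contains a point of a fixed set.

Our method in §3 borrows the idea of a test set, and arranges the blocks as in fractional cascading (Chazelle and Guibas 1986). Each test function minimizes a central linear functional, a device reminiscent of Greenberg's (1979) theorem on supermajority voting. The functional comes from the construction of weak $\varepsilon$-nets on the moment curve (Matoušek and Wagner 2004, Alon et al. 2008). The minimization uses Clarkson's (1995) algorithm on implicitly given constraints, in the spirit of Chan (2004). The new element is that these test functions leave only a bounded number of intervals to be examined in each block, and that they can be computed without ever forming the envelope of all nodes.

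## 2. Forecast Horizons and Active Nodes

Consider an acyclic network on the nodes $0,\ldots,n$, with
$$F(0)=0,\qquad F(k,t)=F(k)+c(k,t),\qquad F(t)=\min_{k<t}F(k,t).$$
As in FT, we assume that the minimum is attained by a unique predecessor $\ell(t)$, and that
$$F(k,t)-F(l,t)=\delta_{k,l}(X(t)),\qquad k<l<t.$$
The indicator $X(t)$ and the costs of the arcs into $t$ become known at stage $t$. The function $\delta_{k,l}$ becomes known at stage $l$. Since these functions are differences of costs, we take $\delta_{k,l}=f_k-f_l$, where the $f_k$ are continuous on an open interval $I_0$. Subtracting a common function, we may assume $f_0=0$ when convenient. Thus $\ell(t)$ minimizes $f_k(X(t))$ over $k<t$.

At stage $j$, the feasible values of all later indicators form a known nonempty open interval $I_j\subseteq I_{j-1}$. If nothing is known about the future, $I_j=\mathbb R$.

CONDITION (C). Every difference function has at most $R$ zeros, where $R\ge1$ is a constant.

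FT count only zeros at which the sign changes. The two counts agree unless two graphs touch without crossing. An *operation* is an arithmetic operation, a comparison, a memory access, the evaluation of an arc cost or difference function, or the determination of the zeros of a difference function and its signs between them. Logarithms are binary, and implicit constants may depend on $R$.

DEFINITION 1. Node $k\le j$ is *active* at stage $j$ if some $x\in I_j$ satisfies $f_k(x)<f_l(x)$ for all $l\le j$, $l\ne k$.

DEFINITION 2. $P(j)$ is the last node common to the optimal paths from node 0 to all nodes that are active at stage $j$.

The active nodes are the members of FT's list $\Omega(j)$. By Theorem 1 of FT, $j$ is a forecast horizon if and only if the optimal paths to these nodes all begin with the same arc, i.e., if and only if $P(j)>0$. Likewise, their criterion for a stability horizon $s$ reads $P(j)>s$. The values $P(j)$ therefore identify all minimal forecast horizons.

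An inactive node never becomes active again, and $\ell(j)$ is active at stage $j-1$. Consequently $P(j)$ is nondecreasing.

LEMMA 1. *The values $\ell(j)$, $F(j)$ and $P(j)$, $j=1,\ldots,n$, can be found in a forward manner with $n$ searches for a predecessor, at most $3n$ tests of whether a given node is currently active, and $O(n\log n)$ other operations.*

PROOF. The arcs $(\ell(t),t)$ form a tree. Order its nodes in preorder, visiting younger children first. We keep a linked list, in this order, that contains all active nodes.

At stage $j$, find $\ell(j)$ and $F(j)$. Insert $j$ immediately after $\ell(j)$, which is still in the list. Test the first node of the list, delete it if it is inactive, and repeat until the first node is active. Do the same at the other end. Each stage has two positive tests, and there are at most $n$ deletions in all.

The descendants of any node are consecutive in preorder. Hence $P(j)$ is the lowest common ancestor of the first and last nodes of the list. It is found in $O(\log n)$ operations if each node stores its ancestors at distances $1,2,4,\ldots$ □

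The *envelope* of a set of nodes is the minimum of their functions. A *piece* is a maximal open interval on which one node, its *owner*, attains this minimum. Under (C), consecutive owners differ, and the sequence of owners contains no alternation $u,v,u,v,\ldots$ of length $R+2$. The envelope of $N$ nodes thus has at most $\lambda_R(N)=O(N\log^*N)$ pieces (Szemerédi 1974). Two envelopes can be merged in linear time, and repeated merging constructs an envelope in $O(\lambda_R(N)\log N)$ operations (Atallah 1985).

We describe our algorithms for a known $n$. If $n$ is unknown, it suffices to rebuild from the stored data whenever the number of stages doubles. This changes the bounds by a constant factor.

## 3. Difference Functions Built from a Tchebycheff System

Let $V$ be a linear space of continuous functions on $I_0$ whose nonzero members have at most $R$ zeros. Its dimension $d\ge1$ is then at most $R+1$. In this section we take $f_0=0$ and add the following condition.

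CONDITION (T). For a constant $\kappa$, each $f_k$ is given at stage $k$ by a partition of $I_0$ into at most $\kappa$ intervals and, on each of them, the coefficient vector of a member of $V$. Each of the following counts as one operation:

(i) evaluating a member of $V$, or finding its zeros;

(ii) minimizing a linear function of $q\in V$, with ties broken lexicographically, subject to a bounded number of constraints of the form $q(a)\ge y$, or of the form $q\ge g$ on an interval with $g\in V$.

If $V$ consists of the polynomials of degree at most $R$, then (ii) is a semialgebraic problem of fixed size. It is solved by a bounded number of arithmetic operations and root computations for univariate polynomials of bounded degree (Basu et al. 2006). In that case (ii) requires nothing beyond the usual model of exact real computation.

Implicit constants may now also depend on $\kappa$, and drawing a random integer counts as one operation. Put
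$$m=2^{\lceil\sqrt{\log n}\rceil},\qquad L=\lfloor\log_m n\rfloor,\qquad \rho=(R+1)^2 .$$
Since $2^L\le m$, both $2^{O(L)}$ and $\log n$ are $m^{O(1)}$.

### 3.1. A Layered Representation of the Envelope

At stage $j$, write $j=\sum_{i=0}^Lj_im^i$ in base $m$. Divide the nodes $1,\ldots,j$, in their natural order, into blocks $B_L,B_{L-1},\ldots,B_0$ with $|B_i|=j_im^i$. Define
$$E_{L+1}=0,\qquad E_i=\min\{E_{i+1},\ \min_{k\in B_i}f_k\}.$$
Then $E_0$ is the envelope of all nodes, and $E_i\le0$ for every $i$. These functions are never constructed explicitly.

Each level $i$ has a partition of $I_0$ into open intervals, called *cells*, and their endpoints. Its cells are collected from left to right into *groups* of $m$, the last of which may be smaller. The *span* of a group is the smallest open interval containing its cells.

Level $L+1$ has the single cell $I_0$. For $i\le L$, construct the envelope of $B_i$, using node 0 if the block is empty. Subdivide its pieces so that it equals a member of $V$ on each part. The cells of level $i$ are the nonempty intersections of these parts with the spans of the groups of level $i+1$.

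A cell $Z$ of level $i$ records its owner, a function $g_Z\in V$, and the group of level $i+1$ whose span contains it. We have
$$E_i=\min\{g_Z,E_{i+1}\}\quad\text{on }Z.\tag{1}$$
A binary search at each level now gives $E_i(x)$ and a minimizing node in $O((L+1)\log n)$ operations. This takes care of the predecessor searches.

For the activity tests, let $f\in V$ and let $J$ be an open interval. We say that $f$ *dips* below $E_i$ on $J$ if $f<E_i$ on a nonempty open subinterval of $J$. We say that $f$ *reaches* $E_i$ on $J$ if $f\le E_i$ on such a subinterval. By (C), node $k$ is active if and only if one of the at most $\kappa$ members of $V$ describing $f_k$ reaches $E_0$ on its part of $I_j$.

### 3.2. Test Functions

LEMMA 2. *For any points $a_1<\cdots<a_\rho$ of $I_0$, one can find in $O(1)$ operations a linear functional $w$ on $V$ with the following properties.*

(a) *If $\varphi\in V$ is negative at points $x_0,\ldots,x_\rho$ with $x_0<a_1<x_1<\cdots<a_\rho<x_\rho$, then $w(\varphi)<0$.*

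(b) *If $\varphi\in V$ is nonzero and $\varphi(a_t)\ge0$ for all $t$, then $w(\varphi)>0$.*

PROOF. Let $e_t$ be evaluation at $a_t$, a point of the $d$-dimensional dual of $V$. For each set of $R$ indices, form the convex hull of the $e_t$ with $t$ outside that set. Any $d+1$ of these hulls exclude at most $R(R+2)=\rho-1$ indices altogether, so they share a point. By Helly's theorem, all the hulls have a common point $w$. It is found by solving a linear program of fixed size.

If $\varphi$ is negative at all but at most $R$ of the $a_t$, then $w(\varphi)$ is a convex combination of negative numbers, and so is negative. In case (a), each $t$ with $\varphi(a_t)\ge0$ gives a zero of $\varphi$ in $(x_{t-1},x_t)$. There are therefore at most $R$ such $t$. In case (b), $-\varphi$ is negative at all but at most $R$ of the $a_t$. □

Consider any $\rho+1$ cells $Z_0,\ldots,Z_\rho$ of one group of level $i$, listed from left to right. Let $H$ be the smallest open interval containing them, and let $a_t$ be the right endpoint of $Z_{t-1}$. Take $w$ from Lemma 2. Order $V$ by the value of $w$, breaking ties lexicographically by coefficients.

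DEFINITION 3. The *test function* of $(Z_0,\ldots,Z_\rho)$ is the least $q\in V$ with $q\ge E_i$ on $H$. It *covers* all cells contained in $H$.

To see that it exists, put
$$Q=\{q\in V:q(a_t)\ge E_i(a_t),\ t=1,\ldots,\rho\}.\tag{2}$$
The polyhedron $\{q\in Q:w(q)\le0\}$ contains 0. By Lemma 2(b) it has no nonzero recession direction, so it is compact. Hence every closed subset of $Q$ containing 0 has a least element. The feasible set in Definition 3 is such a subset.

LEMMA 3. *Let $q$ be the test function of $(Z_0,\ldots,Z_\rho)$. If $f\in V$ lies strictly below $q$ at some point of each $Z_t$, then $f$ dips below $E_i$ on $H$.*

PROOF. Lemma 2(a), applied to $f-q$, gives $w(f)<w(q)$. Thus $f$ is infeasible in Definition 3, and continuity completes the proof. □

Each group stores the test functions of all its $(\rho+1)$-tuples of cells. There are at most $m^{\rho+1}$ of them. For each test function $q$ and each cell $Z$ that it covers, the pair $(q,Z)$ is *marked* if $q$ reaches $E_i$ on $Z$.

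### 3.3. Detecting Active Nodes

The following procedure has two modes, which decide whether $f$ dips below $E_i$ on $J$ and whether $f$ reaches $E_i$ on $J$. The interval $J$ must lie in the span of a given group of level $i$. A cell of this group is called *inner* if it is contained in $J$. At most two other cells meet $J$.

**Procedure TEST$(i,f,J)$**

*Step 0:* If $i=L+1$, answer directly by comparing $f$ with 0.

*Step 1:* (Mode "reach" only.) If $f$ equals a test function $q$ of the group, and $(q,Z)$ is marked for an inner cell $Z$, answer yes.

*Step 2:* Call an inner cell $Z$ *doubtful* if it contains a point at which $f$ is strictly below every test function covering $Z$. (This includes the case that none covers $Z$.) If more than $\rho$ cells are doubtful, answer yes.

*Step 3:* Treat each doubtful cell $Z$, and each cell $Z$ that meets $J$ but is not inner, as follows. Call TEST$(i+1,f,U)$ for every component $U$ of $\{x\in Z\cap J:f(x)<g_Z(x)\}$. If $f=g_Z$ and the mode is "reach", use $U=Z\cap J$ instead. Answer yes if and only if some call does.

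LEMMA 4. *TEST is correct in both modes and takes $m^{O(1)}$ operations.*

PROOF. We use downward induction on $i$. A positive answer in Step 1 is correct by the definition of a mark. For Step 2, choose $\rho+1$ doubtful cells. Their test function covers each of them, and their interval $H$ lies in $J$. By Lemma 3, $f$ dips below $E_i$ on $J$, and hence also reaches it.

Suppose that Step 3 is executed, and consider an inner cell $Z$ that is not doubtful. Every $x\in Z$ has a covering test function $q$ with
$$E_i(x)\le q(x)\le f(x).$$
Thus $f$ does not dip below $E_i$ on $Z$. If it reached $E_i$ on $Z$, it would agree with one of these finitely many $q$ at infinitely many points. It would then equal $q$, the pair $(q,Z)$ would be marked, and in mode "reach" Step 1 would have answered. Hence $Z$ may be ignored. On each remaining cell, (1) and the induction hypothesis show that Step 3 gives the right answer.

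Steps 1 and 2 take $m^{O(1)}$ operations: for each cell, sort the zeros of $f-q$ over all covering $q\ne f$, and inspect the signs between them. Step 3 makes at most $(\rho+2)(R+1)$ recursive calls, a number independent of $m$. The total is $2^{O(L)}m^{O(1)}=m^{O(1)}$. □

### 3.4. Computing the Test Functions

The program in Definition 3 may involve nearly all nodes. We now show that it can be solved without listing its constraints.

LEMMA 5. *Given the cells of level $i$ and the complete levels $i+1,\ldots,L+1$, a test function of level $i$ and its marks can be computed in $m^{O(1)}$ expected operations.*

PROOF. Fix the order on $V$ and the polyhedron $Q$ in (2). A *constraint of level $r$* is a set
$$\{q\in V:q\ge\min(g,E_r)\text{ on }J\},\tag{3}$$
where $g\in V$ and the open interval $J$ lies in the span of a group of level $r$. Such a set is closed and convex and contains 0. For a finite family $\mathcal S$ of constraints, let $\operatorname{opt}(\mathcal S)$ be the least element of $Q\cap\bigcap\mathcal S$. By (1) and continuity, the test function is $\operatorname{opt}(\mathcal S)$ for a family of at most $m$ constraints of level $i+1$, one for each cell in $H$.

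We need four facts.

(a) *A constraint of level $r\le L$ is the intersection of at most $(R+1)m$ constraints of level $r+1$.* For each cell $Z$ meeting $J$, cut $Z\cap J$ at the zeros of $g-g_Z$, making no cut if $g=g_Z$. On each part use the smaller of $g$ and $g_Z$. The claim follows from (1) and continuity.

(b) *Membership in a constraint can be decided in $m^{O(1)}$ operations.* A function $q$ violates (3) exactly when it dips below $E_r$ on one of the at most $R+1$ components of $\{x\in J:q(x)<g(x)\}$. Apply Lemma 4.

(c) *Every $\mathcal S$ has a subfamily $\mathcal B$ of at most $d$ constraints with the same optimum.* The elements of $Q$ that strictly precede $\operatorname{opt}(\mathcal S)$ form a convex set, which is disjoint from $\bigcap\mathcal S$. By Helly's theorem, it is disjoint from the intersection of at most $d$ members of $\mathcal S$.

(d) *Let $\mathcal W\subseteq\mathcal S$, let $|\mathcal S|=M>y$, and let $\mathcal Y$ be a uniformly random $y$-element subfamily of $\mathcal S$. Then $\operatorname{opt}(\mathcal W\cup\mathcal Y)$ violates at most $dM/y$ members of $\mathcal S$ in expectation.* This is the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001). Adding a violated constraint to $\mathcal Y$ gives a $(y+1)$-element family $\mathcal Y'$, and removing that constraint from $\mathcal W\cup\mathcal Y'$ changes the optimum. By (c), each $\mathcal Y'$ has at most $d$ such members. The expectation is thus at most $d\binom M{y+1}/\binom My\le dM/y$.

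Put $\beta=8d^2(R+1)m$. We solve any problem with at most $\beta$ constraints of level $r$ by downward recursion on $r$.

If $r=L+1$, then $E_r=0$, and each constraint splits into at most $R+1$ constraints of the form allowed in (T)(ii). Solve the program over $Q$ for every subfamily of at most $d$ of these. By (c), the greatest of the resulting optima is the answer. This takes $m^{O(1)}$ operations.

If $r\le L$, use (a) to obtain an equivalent family $\mathcal S$ of $M\le(R+1)m\beta$ constraints of level $r+1$. If $M\le\beta$, solve it recursively. Otherwise start with $\mathcal W=\emptyset$ and repeat the following round.

1. Draw $\mathcal Y\subseteq\mathcal S$ with $|\mathcal Y|=\beta/2$, and compute $q=\operatorname{opt}(\mathcal W\cup\mathcal Y)$ recursively.
2. Use (b) to find all members of $\mathcal S$ that $q$ violates. If there are none, return $q$.
3. If there are at most $4d(R+1)m$ of them, add them to $\mathcal W$.

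A returned $q$ is feasible for $\mathcal S$ and optimal for a subfamily, so it equals $\operatorname{opt}(\mathcal S)$.

Fix $\mathcal B\subseteq\mathcal S$ as in (c). If $q$ satisfies all of $\mathcal B$, it neither precedes nor follows $\operatorname{opt}(\mathcal S)$, and so equals it. Each addition to $\mathcal W$ therefore includes a new member of $\mathcal B$, and there are at most $d$ additions. Hence $|\mathcal W|\le4d^2(R+1)m=\beta/2$, and every recursive call has at most $\beta$ constraints.

By (d), the expected number of violated constraints in a round is at most $2d(R+1)m$. By Markov's inequality, each round returns or enlarges $\mathcal W$ with conditional probability at least $1/2$. The expected number of rounds is thus at most $2(d+1)$.

If $T_r$ is the largest expected cost at level $r$, we obtain
$$T_r\le2(d+1)T_{r+1}+m^{O(1)},$$
where the last term is bounded uniformly in $r$. Therefore $T_r\le2^{O(L)}m^{O(1)}=m^{O(1)}$.

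Finally, the mark of $(q,Z)$ is found by treating the cell $Z$ as in Step 3 of TEST. This calls only on levels $i+1,\ldots,L+1$. □

### 3.5. Complexity Analysis

Initially all blocks are empty, and each level has one cell and no test function. On arrival of node $j$, we rebuild, in decreasing order of $i$, every level $i\le L$ for which $m^i$ divides $j$. The other blocks and levels are unchanged. We refer to the procedure of Lemma 1, supported by this structure, as Algorithm TCHEFOR.

The subdivided envelope of $B_i$ has at most $\Lambda m^{i+1}$ parts, where $1\le\Lambda=O(\log^*n)$. The number $N_i$ of cells of level $i$ therefore satisfies
$$N_i\le\Lambda m^{i+1}+N_{i+1}/m,\qquad N_{L+1}=1.$$
It follows that $N_i\le(L+2)\Lambda m^{i+1}=m^{i+O(1)}$.

By Lemma 5, rebuilding level $i$, with all its test functions and marks, takes $m^{i+O(1)}$ expected operations. This happens at most $n/m^i$ times. The expected cost of all rebuilding is thus $(L+1)\,n\,m^{O(1)}=n\,m^{O(1)}$.

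Level 0 has $m^{O(1)}$ groups. An activity test calls TEST at most $\kappa$ times for each of them, and so takes $m^{O(1)}$ operations. Together with Lemma 1, this proves our main result.

THEOREM 1. *Assume Conditions* (C) *and* (T). *Algorithm* TCHEFOR *correctly determines $\ell(j)$, $F(j)$ and $P(j)$ at every stage $j$, using no data beyond that stage. In particular, it solves the dynamic program and detects the minimal forecast horizon for every stability horizon. Its expected number of operations for $n$ stages is*
$$n\,2^{O(\sqrt{\log n})}.$$

REMARK 1. The constant in the exponent grows with $R$, and we make no claim about practical running times. Rational difference functions with varying denominators may satisfy (C) without satisfying (T). They are then covered by Theorem 2 below, but not by Theorem 1.

## 4. General Difference Functions

We now assume Condition (C) only.

### 4.1. An $O(n^2)$ Solution and Detection Method

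By Lemma 1, it is enough to carry out each predecessor search and activity test in $O(n)$ operations. The envelope may have more than $O(n)$ pieces, so a test must avoid looking at all of them.

At stage 0 and every $\lceil\sqrt n\rceil$ stages thereafter, we construct the envelope $E$ of all nodes seen so far. These nodes are called *old*, and those that arrive before the next construction are called *recent*. Number the pieces of $E$ from left to right. Let $\sigma(p)$ be the owner of piece $p$. Let $\nu(p)$ be the next piece with the same owner, with $\nu(p)=p$ if there is none.

We store the sorted list of pieces of each owner. We also store a table that finds a maximizer of $\nu$ over any range of indices in constant time (Bender and Farach-Colton 2000). All constructions together take $O(\sqrt n\,\lambda_R(n)\log n)=o(n^2)$ operations. A predecessor is found by one binary search and a scan of the recent nodes.

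To test node $k$ at stage $j$, first find the maximal open subintervals of $I_j$ on which $f_k$ is strictly below the functions of all other recent nodes. There are $O(\sqrt n)$ such *windows*, and they are found in $O(\sqrt n\log n)$ operations by sorting zeros.

If $k$ is old, it is active exactly when one of its pieces meets a window. It owns $O(n)$ pieces, since their endpoints in $I_0$ are zeros of its difference functions. Merging the two sorted lists therefore takes $O(n)$ operations.

If $k$ is recent, it is active exactly when $f_k<E$ somewhere in a window. Locate each window by binary search, and check directly the at most two pieces that meet it without being contained in it. What remains is a range of whole pieces for each window, and these ranges are disjoint.

Call piece $p$ *bad* if $\nu(p)=p$, or if $f_k-f_{\sigma(p)}$ has a zero in the smallest open interval containing pieces $p$ and $\nu(p)$. This can be checked in $O(1)$ operations. A zero of $f_k-f_u$ makes at most two pieces of $u$ bad. There are thus at most $(2R+1)(n+1)$ bad pieces in all.

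LEMMA 6. *If the range $[p',p'']$ contains $b$ bad pieces, then $O(b+1)$ operations suffice to decide whether $f_k<E$ somewhere on its pieces.*

PROOF. Put $y_0=p'-1$ and $y_1=p'$. For $t=1,2,\ldots$, as long as $y_t\le p''$, check piece $y_t$. Answer yes if $f_k<E$ somewhere on it. Otherwise let
$$y_{t+1}=\max\big(\{y_t+1\}\cup\{\nu(p):y_{t-1}<p\le y_t,\ p\text{ not bad}\}\big).\tag{4}$$
Answer no once $y_t>p''$.

For correctness, suppose inductively that $f_k\ge E$ on pieces $p',\ldots,y_t$. If $p$ is one of these and is not bad, then $f_k-f_{\sigma(p)}$ is positive on piece $p$ and remains positive through piece $\nu(p)$. Since $f_{\sigma(p)}\ge E$, it follows that $f_k\ge E$ on all pieces $p',\ldots,y_{t+1}-1$.

To evaluate (4), find a maximizer $p$ of $\nu$ in $(y_{t-1},y_t]$. If $p$ is not bad, we are done. Otherwise repeat in the two subranges on either side of $p$, and take the larger result. The cost is proportional to one plus the number of bad pieces in $(y_{t-1},y_t]$. As these ranges are disjoint, it remains to bound the number of steps.

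By (4) and the monotonicity of $y_s$, every $p\in[p',y_s]$ that is not bad has $\nu(p)\le y_{s+1}$. Suppose that $y_{t+R+1}\le p''$ and that $[y_t,y_{t+R+1}]$ contains no bad piece. The distinct owners $u=\sigma(y_t)$ and $v=\sigma(y_t+1)$ both occur in $[y_t,y_{t+1}]$.

For $s=t+1,\ldots,t+R$, the last piece $p\le y_s$ owned by $u$ is not bad, so $y_s<\nu(p)\le y_{s+1}$. The same holds for $v$. Thus $u$ and $v$ both occur in each of $R+1$ successive disjoint ranges. This gives an alternation of length $R+2$, which is impossible.

Hence every range $[y_t,y_{t+R+1}]$ inside $[p',p'']$ contains a bad piece. Taking every $(R+1)$st value of $t$, each bad piece is counted at most twice. The number of steps is therefore $O(b+1)$. □

Summing over the windows, an activity test takes $O(n)$ operations. We conclude:

THEOREM 2. *Assume Condition* (C) *for any fixed $R$. A deterministic forward algorithm determines $\ell(j)$, $F(j)$ and $P(j)$ for all $j\le n$ in $O(n^2)$ operations, root computations included.*

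### 4.2. A Matching Lower Bound

Consider algorithms that are told the indicators, but learn about costs only through *probes*. A probe returns one arc cost, the value of one difference function at one point, or all zeros and signs of one difference function. All other computation is free. Both FT's algorithm and that of §4.1 are of this kind.

An algorithm has *look-ahead* $\eta$ if it announces whether $j$ is a forecast horizon before using any data of a node beyond $j+\eta$. It may stop at the first forecast horizon. Forward algorithms have $\eta=0$.

THEOREM 3. *Let $R\ge2$, $n\ge12$ and $0\le\eta\le n/4-2$. Consider a deterministic or randomized algorithm with look-ahead $\eta$ that never errs on instances satisfying* (C). *On some instance with $n$ stages, its expected number of probes is at least*
$$\frac{3n^2}{256(\eta+2)}.$$

PROOF. Let $N=\lfloor n/2\rfloor$ and $K=\lfloor n/(4(\eta+2))\rfloor$, and let all $I_j$ equal $\mathbb R$. Draw $v_0,\ldots,v_K$ at random, without replacement, from the *peaks* $\frac12,\frac32,\ldots,N+\frac12$. Define
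$$b_0(x)=x,\qquad b_k(x)=|x-k|\quad(1\le k\le N),\qquad b_{N+1}(x)=N+1-x,$$
$$r_i(x)=\min\{\theta_i,\ 0.48+\tfrac12|x-v_i|\},\qquad \theta_i=\tfrac12+\tfrac1{50(i+1)},\qquad g_i(x)=10|x-v_i|.$$
Node 0 has the constant function 1. A *filler* node $t$ has the constant function $1+t$.

The envelope of the $b_k$ is at most $\frac12$, and equals $\frac12-|x-v|$ within distance $\frac12$ of any peak $v$. The function $r_i$ equals $\theta_i$ except in a notch within distance $0.08$ of $v_i$. It is below the envelope of the $b_k$ only where $|x-v_i|<1/75$, and there $g_i<r_i$.

Condition (C) holds with $R=2$, for the following reasons.

- Two of the $b_k$, or two of the $g_i$, meet once.
- The difference between a $g_i$ and a function of another type is strictly decreasing and then strictly increasing.
- The difference between a $b_k$ and an $r_i$ or a constant has the same shape, or is strictly monotone.
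- For $i'<i$, the functions $r_i$ and $r_{i'}$ meet twice, both times in the notch of $r_{i'}$.
- The remaining pairs do not meet.

We name nodes after their functions. After node 0 they arrive in the order
$$b_0,\ r_0,\ b_1,\ldots,b_{N+1},$$
followed by $K$ phases. Phase $i$ consists of $r_i$, then $g_{i-1}$, then $\eta$ fillers. This uses at most $3n/4+3\le n$ stages, and any remaining nodes are fillers.

The indicator is 2 at node $r_0$, is $v_{i-1}$ at node $r_i$ for $i\ge1$, and is $-1$ elsewhere. The arc costs are defined recursively by $c(k,t)=f_k(X(t))-F(k)$, so that $F(k,t)=f_k(X(t))$.

All optimal predecessors are unique. Both $b_0$ and $r_0$ have predecessor 0. For $i\ge1$, node $r_i$ has predecessor $r_{i-1}$. Every other node has predecessor $b_0$. At stages 0 and 1, node 0 is active. At every later stage, $b_0$ and the latest $r_i$ are both active. Hence no stage is a forecast horizon.

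Let $j_i$ be the stage of $g_{i-1}$. Form a *modified instance* by replacing $r_i$ with the constant $\theta_i$, and all nodes after $j_i$ with fillers. It also satisfies (C). In it, at stage $j_i$, node 0, the nodes $r_0,\ldots,r_{i-1}$ and the new constant are all inactive. All active nodes then descend from $b_0$, so $j_i$ *is* a forecast horizon. The algorithm must distinguish the two instances before its announcement on $j_i$.

Fix the algorithm's random choices and $v_0,\ldots,v_{i-1}$. The modified instance is now fixed. The peak $v_i$ is uniform over $M\ge N+1-K\ge3n/8$ candidates. Consider the probes made on the modified instance between the announcements on $j_{i-1}$ and $j_i$, or from the start if $i=1$. Node $r_i$ is unavailable before this period. Throughout the period, the indicators and arc costs available in the two instances coincide.

The answer to any one of these probes is altered by at most two candidates for $v_i$. A value at $x$ can change only if $|x-v_i|<0.08$. The zeros and signs of $r_i-f$ can change only if $f\le\theta_i$ somewhere in the notch. Among the available functions, this happens only for $f=b_k$ with $|k-v_i|=\frac12$.

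The two runs agree up to the first probe whose answer is altered. Such a probe exists for every candidate, because the announcements on $j_i$ must differ. The first $t$ probes account for at most $2t$ candidates, so the expected position of the first altered probe is at least $M/4\ge3n/32$.

The $K$ periods are disjoint, and $K\ge n/(8(\eta+2))$. Adding their contributions gives the stated bound for the random instance, and hence for some fixed instance. □

Theorems 2 and 3 show that forward detection by probes has complexity $\Theta(n^2)$ for every fixed $R\ge2$.

REMARK 2. The functions in the proof are piecewise linear, with at most four pieces. If their descriptions are handed over, Theorem 1 applies. It is thus the form of access that separates the two bounds.

REMARK 3. Standard techniques show that the dependence on $\eta$ is right up to the factor $\lambda_R(n)/n$, for $\eta\le n/\log^2n$. Find the predecessors by the method of Bentley and Saxe (1980), in $O(n\log^2n)$ operations. Merge the nodes into an explicit envelope in batches of $\eta+1$, and apply FT's test at the end of each batch. Since $P(j)$ is nondecreasing, only the first successful batch needs further attention. Bisect it, merging the envelope of half of the undecided nodes with that of all earlier nodes at each step. The minimal forecast horizon is found in $O(n\log^2n+n\lambda_R(n)/(\eta+1))$ operations in total.

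## 5. Dynamic Lot-sizing with Nonlinear Costs

For lot-sizing without backlogging, minimal forecast horizons were found by Federgruen and Tzur (1994) under fixed-plus-linear costs. Bensoussan et al. (1991) treat piecewise linear concave costs. For concave costs satisfying their root condition, Corollary 3 of FT gives $O(n^2\log^*n)$ operations. FT obtain linear time under additional uniform bounds on costs and demands, which we do not impose.

Let the demands be positive. Let $D(t)$ be the cumulative demand, and suppose that $D(t)<\bar D$ for a known $\bar D$. The order cost $c_t$ and the holding cost $h_t$ are concave and nondecreasing on $(0,\bar D)$, with $h_t(0)=0$. A setup cost may be included in $c_t$. As in FT, $c_{t+1}$ is known at stage $t$, and
$$F(k,t)=F(k)+c_{k+1}(D(t)-D(k))+\sum_{r=k+1}^th_r(D(t)-D(r)).$$

Assume that each $h_t$ is a polynomial of bounded degree. Assume that each $c_t$ consists of a bounded number of polynomial pieces of bounded degree, and extend it to the left by its first piece. Put
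$$S_k(x)=\sum_{r=1}^kh_r(x-D(r)),\qquad f_k(x)=F(k)+c_{k+1}(x-D(k))-S_k(x).$$
Then $F(k,t)=f_k(D(t))+S_t(D(t))$. We may therefore take $X(t)=D(t)$ and $I_j=(D(j),\bar D)$.

The coefficients of $S_k$ and $f_k$ are obtained in $O(1)$ operations per stage. If no two of the $f_k$ agree on an interval, each pair meets a bounded number of times. Conditions (C) and (T) then hold, with a suitable $R$, for the functions $f_k-f_0$. Theorem 1 yields:

COROLLARY 1. *In this lot-sizing model, assume that optimal predecessors are unique and that no two of the $f_k$ agree on an interval. Then optimal schedules, and the minimal forecast horizons for all stability horizons, are found by a forward algorithm in $n\,2^{O(\sqrt{\log n})}$ expected operations.*
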